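\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definitions}{\bf Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title[Second order optimal portfolios]
{Second Order Optimal Strategies for Risk-Sensitive Portfolio
Optimization under a Lyapunov Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract.} We study the infinite horizon portfolio problem of a
risk averse investor in Nagai's factor model, with Lipschitz drifts,
bounded nondegenerate Lipschitz volatilities and a bounded nonnegative
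interest rate. Let $J^T$ be the risk-sensitive criterion at time $T$ and
$\rho$ the optimal growth rate. Under a Lyapunov condition we show that
the maximum of $\liminf_{T\to\infty}(J^T-\rho T)/\ln T$ over all
strategies equals $-(1/\beta-2/\theta)^+$, and that a Markov strategy
attains it. Here $\theta>0$ is the risk parameter and $\beta$ is an
exponent of integrability under the invariant measure associated with
the ergodic HJB equation. When this maximum is negative, no stationary
strategy attains even the rate $\rho$. Every value in $(-1,0]$ occurs in
a market with bounded smooth coefficients.\par
{\bf Key words.} Risk-sensitive control, factor models, non stationary
optimal strategies, regret.\par
{\bf AMS 2020 subject classification.} 91G10, 93E20, 49L20, 35K55, 60H30.

\section{Introduction}

This paper concerns long term investment in a continuously traded market
whose interest rate, mean returns and volatilities depend on a diffusion
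of economic factors. Such models go back to Merton \cite{merton}.
Bielecki and Pliska \cite{bp} studied the linear Gaussian version with
the risk-sensitive criterion
\[
J=\liminf_{T\to\infty}\frac{J^T}{T},\qquad
J^T=-\frac2\theta\ln E\big[V_T^{-\theta/2}\big],
\]
where $V$ is the wealth and $\theta>0$. Correlation between prices and
factors, which is needed to model fixed income securities, is treated in
\cite{fs2,kn}.

For nonlinear models, Nagai \cite{nagai} solved the ergodic
Hamilton--Jacobi--Bellman (HJB) equation. He proved that the stationary
strategy built from its solution $(\rho,\hat u)$ is optimal under
\begin{itemize}
\item[(i)] an inward drift condition on the factors, and
\item[(ii)] a condition requiring the market price of risk to dominate
$\nabla\hat u$ at infinity.
\end{itemize}
Goel and Suresh Kumar \cite{gk} proposed to dispense with both conditions
by allowing non stationary strategies. For bounded coefficients and under
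a Lyapunov condition, their Theorems 4.1 and 4.2 assert that the ergodic
equation has a unique solution and that an optimal strategy exists. Their
strategy is the finite horizon optimizer, so it depends on $T$. We
discuss their Lyapunov condition in Remark \ref{rem:gk}.

The ergodic equation is now well understood; see \cite{ks,is,rx}. It is
also known that its stationary strategy can fail to be optimal; see
Fleming and Sheu \cite{fs1,fs2} and Guasoni and Robertson
\cite[Proposition 25]{gr}. Nearly optimal strategies are constructed in
\cite{fs2} and, for general mean reverting factors, by Puhalskii
\cite{puh}. The work closest to ours is \cite{gr}, which estimates the
\emph{regret} of the stationary strategy, that is, the gap between its
value of $J^T$ and the optimum for the horizon $T$. The regret stays
bounded if $e^{\theta\hat u/2}$ is integrable under a certain invariant
measure $\nu$. To our knowledge, the best achievable regret has not been
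determined when this integrability fails, even in the linear Gaussian
model.

Our main result, Theorem \ref{thm:main}, determines it for every
$\theta>0$, under the regularity assumptions (A1)--(A2) and the Lyapunov
condition (A3) below. Among markets satisfying (A1)--(A2), condition (A3)
covers those with Nagai's conditions (i)--(ii) and those with mean
reverting factors as in \cite{puh}. We find the smallest regret that one
strategy can guarantee at all horizons up to $T$, with an error
$O(\ln\ln T)$. A single Markov strategy achieves this for all large $T$.
As a consequence,
\begin{equation}\label{eq:intro}
\max_h\ \liminf_{T\to\infty}\frac{J^T(x,h)-\rho T}{\ln T}=-c_\theta,
\qquad c_\theta=\Big(\frac1\beta-\frac2\theta\Big)^+ .
\end{equation}
The exponent $\beta$ is defined in (\ref{eq:beta}). If the myopic growth
rate exceeds $\rho$ at infinity, it is simply
$\sup\{b:\int e^{b\hat u}d\nu<\infty\}$. Under the same assumptions, the
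integrability condition of \cite{gr} is necessary for \emph{any} strategy
to have bounded regret, and no stationary strategy is optimal when
$c_\theta>0$ (Theorem \ref{thm:stat}).

Several of our tools are borrowed. Dividing the capital among many funds
is the device behind Cover's universal portfolios \cite{cover}. The change
of measure in Section 4 is the myopic probability of \cite{gr}. The
passage to Markov strategies adapts the mimicking idea of Gy\"ongy
\cite{gy}. The new steps are a rule that commits a reserve fund to a
horizon only when that horizon becomes dangerous, and a matching lower
bound for all strategies.

Section 2 describes the model. Section 3 treats the finite horizon
problem and gives an elementary regret bound that needs no stability
assumption. Section 4 contains the main results and two examples. Two
technical lemmas are proved in the Appendix.

\section{Problem Formulation}

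Let $W$ be an $\R^{m+n}$-valued Brownian motion for a filtration
$(\mathcal F_t)$ satisfying the usual conditions. The savings account
$S_0$, the risky securities $S_1,\dots,S_m$ and the factor $X\in\R^n$
satisfy
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
dS_0(t)&=r(X_t)S_0(t)\,dt,\qquad S_0(0)=1,\\
\frac{dS_i(t)}{S_i(t)}&=a_i(X_t)\,dt+\sum_{k=1}^{m+n}\sigma_{ik}(X_t)\,dW_k(t),\\
dX_t&=\mu(X_t)\,dt+\Lambda(X_t)\,dW_t,\qquad X_0=x .
\end{aligned}
\right.
\end{equation}
The following assumptions are in force throughout.

\medskip
\noindent{\bf (A1)} The functions $a,\mu,\sigma,\Lambda$ are globally
Lipschitz, $\sigma$ and $\Lambda$ are bounded, and $r$ is bounded,
nonnegative and Borel.

\smallskip
\noindent{\bf (A2)} For some $\delta_0>0$ we have
$\sigma\sigma^\top\ge\delta_0I$ and $\Lambda\Lambda^\top\ge\delta_0I$.

\medskip
\noindent In contrast to \cite{gk}, $a$ and $\mu$ may be unbounded. Write
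$\bar 1=(1,\dots,1)^\top$, $\br y=(1+|y|^2)^{1/2}$, and $\BB(y,s)$ for
the ball of centre $y$ and radius $s$. Set
\[
\gamma=\frac\theta2,\quad q=\frac{\gamma}{1+\gamma},\quad
\eta=\sigma^\top(\sigma\sigma^\top)^{-1}(a-r\bar1),\quad
\Pi=\sigma^\top(\sigma\sigma^\top)^{-1}\sigma .
\]
The parameter $\theta>0$ and the initial point $x$ are fixed, and our
strategies may depend on both. The letters $C,c$ denote positive
constants that do not depend on the horizon.

\begin{definitions}
A {\bf strategy} is an $(\mathcal F_t)$-progressive $\R^m$-valued process
$h$ with $\int_0^T|h_t|^2dt<\infty$ a.s.\ for all $T$. It has
{\bf linear growth} if $|h_t|\le C\br{X_t}$ for all $t$. It is
{\bf Markov} if $h_t=H(t,X_t)$ with $H$ Borel, and {\bf stationary} if
$h_t=H(X_t)$ with $H$ Borel and locally bounded.
\end{definitions}

Our lower bounds on the regret hold for all strategies. Our optimal
strategies are Markov and of linear growth, so they are also admissible
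in the narrower sense of \cite{gk}.

The components of $h$ are the fractions of wealth held in the risky
securities. With $\pi_t=\sigma(X_t)^\top h_t$ and unit initial capital,
the wealth solves
\[
dV_t/V_t=\big(r(X_t)+\pi_t\cdot\eta(X_t)\big)dt+\pi_t\cdot dW_t,\qquad V_0=1 .
\]

\begin{definitions}
Put $J^T(x,h)=-\gamma^{-1}\ln E[V_T^{-\gamma}]$ and
$J(x,h)=\liminf_{T\to\infty}J^T(x,h)/T$. A strategy is {\bf optimal} if
it maximizes $J(x,\cdot)$. The {\bf regret} of $h$ is
\[
R_h(T)=\sup_{h'}J^T(x,h')-J^T(x,h)\ \ge0 .
\]
\end{definitions}

We shall often \emph{pool} strategies. Let $h^k$ have linear growth with
a common constant, let $V^k$ be their wealth processes, and let $p_k>0$
with $\sum p_k=1$. Then $V=\sum p_kV^k$ is the wealth of
$h=\sum p_kV^kh^k/V$, which has linear growth with the same constant.
Indeed, up to the exit time of $X$ from a ball, the series of stochastic
integrals converges in $L^2$ on bounded time intervals. Since
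$V\ge p_kV^k$,
\begin{equation}\label{eq:pool}
R_h(T)\le R_{h^k}(T)-\ln p_k\qquad\text{for all }k,T .
\end{equation}

\section{Finite Horizon Problem}

Define
\[
A=\Lambda\Lambda^\top,\quad N=\Lambda(I-q\Pi)\Lambda^\top,\quad
B=\mu-q\Lambda\eta,\quad U=r+\frac{|\eta|^2}{2(1+\gamma)},
\]
\[
F[\varphi]=\tfrac12\tr(A\nabla^2\varphi)+B\cdot\nabla\varphi
-\tfrac\gamma2\nabla\varphi^\top N\nabla\varphi+U .
\]
We call $U$ the myopic growth rate. As $\Pi$ is an orthogonal projection,
\begin{equation}\label{eq:bounds}
qA\le\gamma N\le\gamma A,\qquad |B(y)|\le C\br y,\qquad 0\le U(y)\le C\br y^2 .
\end{equation}
The feedback associated with $\varphi$ is
\[
H[\varphi]=\frac{(\sigma\sigma^\top)^{-1}
(a-r\bar1-\gamma\sigma\Lambda^\top\nabla\varphi)}{1+\gamma},\qquad
\pi^\varphi=\sigma^\top H[\varphi]
=\frac{\eta-\gamma\Pi\Lambda^\top\nabla\varphi}{1+\gamma}.
\]
Since $r$ is only measurable, solutions, subsolutions and supersolutions
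are understood to lie locally in $W^{1,2}_p$ (or $W^{2,p}$) for every
$p<\infty$. For such $\varphi(s,y)$ and any strategy, put
$Y_t=V_t^{-\gamma}e^{-\gamma\varphi(T-t,X_t)}$. The It\^o--Krylov formula
\cite[Ch.~2]{kry} and completion of the square give
\begin{equation}\label{eq:ito}
\frac{dY_t}{Y_t}=\gamma\Big(\partial_s\varphi-F[\varphi]
+\frac{1+\gamma}2|\pi_t-\pi^\varphi|^2\Big)dt
-\gamma(\pi_t+\Lambda^\top\nabla\varphi)\cdot dW_t .
\end{equation}
The HJB equation is therefore
\begin{equation}\label{eq:hjb}
\partial_su=F[u]\ \text{ in }(0,\infty)\times\R^n,\qquad u(0,\cdot)=0 .
\end{equation}
The next lemma collects the analytic facts we need. Its proof is in the
Appendix.

\begin{lemma}\label{lem:pde}
Assume (A1)--(A2).
\begin{itemize}
\item[(i)] Equation (\ref{eq:hjb}) has a solution with
$0\le u(s,y)\le C(|y|^2+s)$.
\item[(ii)] Suppose that $\varphi$ is nondecreasing in $s$ and
$|\partial_s\varphi-F[\varphi]|\le K\br y^2$ on $\R\times\BB(y,2)$. Then,
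with $C_K$ independent of $\varphi,s,y$,
\[
|\nabla\varphi(s,y)|\le C_K\br y,\qquad
\varphi(s+1,y)-\varphi(s,y)\le C_K\br y^2 .
\]
\item[(iii)] Let $\lambda\ge0$. For each integer $k\ge1$ there is a
solution of $F[\varphi_k]=\varphi_k/k$ in $\BB(0,k)$ with boundary value
$k\lambda$. Along a subsequence, $\varphi_k(0)/k\to\rho'$ and
$\varphi_k-\varphi_k(0)\to w$ locally uniformly, where $F[w]=\rho'$.
\end{itemize}
\end{lemma}

Let $h^T$ be the Markov strategy with $h^T_t=H[u(T-t,\cdot)](X_t)$ for
$t<T$ and $h^T_t=0$ for $t\ge T$. Let $V^T$ be its wealth.

\begin{theorem}\label{thm:fin}
Assume (A1)--(A2). Then $u(T,x)=\max_hJ^T(x,h)$, and the following hold.
\begin{itemize}
\item[(i)] For every strategy and all $s,t\ge0$,
\[
E[V_{t+s}^{-\gamma}\mid\mathcal F_t]\ge V_t^{-\gamma}e^{-\gamma u(s,X_t)} .
\]
\item[(ii)] For $T'\ge T$ and every stopping time $\tau\le T'$,
\[
E[(V^T_{T'}/V^T_\tau)^{-\gamma}\mid\mathcal F_\tau]\le e^{-\gamma u((T-\tau)^+,X_\tau)} .
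\]
\item[(iii)] If $\partial_s\varphi\le F[\varphi]$ and
$\varphi(0,\cdot)\le0$, then $\varphi\le u$. If
$\partial_s\varphi\ge F[\varphi]$ and $\varphi\ge0$, then $\varphi\ge u$.
\item[(iv)] The function $u$ is nondecreasing in $s$. For all $s,y$, we
have $|\nabla u(s,y)|\le C\br y$ and $u(s+1,y)-u(s,y)\le C\br y^2$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof:} Let $\varphi\ge0$ be a supersolution. For $\eps>0$
the process $V+\eps S_0$ is a self-financing wealth bounded below by
$\eps$. By (\ref{eq:ito}), the corresponding $Y$ is a bounded local
submartingale, hence a submartingale, and $Y_T\le V_T^{-\gamma}$. Letting
$\eps\to0$ gives (i) with $\varphi$ in place of $u$. In particular (i)
holds.

If $\varphi$ is a subsolution and its feedback is used, then $Y$ is a
positive local supermartingale, hence a supermartingale. With $\varphi=u$
this gives (ii), because $V^T$ is nondecreasing after time $T$. Parts (i)
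and (ii) identify $u$ with the value function, and the same two arguments
now give (iii).

Part (ii) with $\tau=0$ shows that $u$ is nondecreasing in $s$. Extend
$u$ by zero to $s<0$, where $\partial_su-F[u]=-U$. Lemma \ref{lem:pde}(ii)
then gives (iv). \qed

\medskip
The following lemma, also proved in the Appendix, allows us to work with
path dependent strategies and make them Markov at the end.

\begin{lemma}\label{lem:markov}
Assume (A1)--(A2). Let $h$ have linear growth, and let its wealth be
bounded below by a positive constant. Then there is a Markov strategy
$h'$ of linear growth with $J^T(x,h')\ge J^T(x,h)$ for all $T$.
\end{lemma}

Set $\rho=\liminf_{T\to\infty}u(T,x)/T$. By Lemma \ref{lem:pde}(i) and
Theorem \ref{thm:fin}(iv), $\rho$ is finite, nonnegative and independent
of $x$. Pooling gives a first regret bound.

\begin{theorem}\label{thm:crude}
Assume (A1)--(A2). There is a Markov strategy $\bar h$ of linear growth
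with
\[
R_{\bar h}(T)\le\ln(T+3)+2\ln\ln(T+3)+C,\qquad T\ge0 .
\]
Hence $\bar h$ is optimal and $\max_hJ(x,h)=\rho$.
\end{theorem}

\noindent{\bf Proof:} By Theorem \ref{thm:fin}, the strategies $h^k$,
$k=0,1,\dots$, have linear growth with a common constant, and
$R_{h^k}(T)\le u(k+1,x)-u(k,x)\le C$ for $T\in[k,k+1]$. Pool them with
weights proportional to $(k+3)^{-1}\ln^{-2}(k+3)$ and use
(\ref{eq:pool}). Since $h^0=0$, Lemma \ref{lem:markov} applies. \qed

\section{Infinite Horizon Problem}

We now determine the best possible regret. The stability condition is the
following.

\medskip
\noindent{\bf (A3)} There are $\alpha>0$ and a nonnegative
$v\in C^2(\R^n)$ such that $v(y)\ge|y|^\alpha$ for large $|y|$ and
\[
\liminf_{|y|\to\infty}F[-v](y)>\rho .
\]

\begin{remark}\label{rem:suff}
In each of the following cases $F[-v]\to\infty$, so (A3) holds and can be
checked without knowing $\rho$.
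\begin{itemize}
\item[(a)] $y\cdot\mu(y)/|y|\to-\infty$. Take $v=\br y$ and use
$U-C|\eta|\ge-C'$.
\item[(b)] $|\eta(y)|\to\infty$, and $y\cdot(\mu-\Lambda\eta)(y)\le0$ for
large $|y|$. Here $F[-\br y]\ge U-C|\eta|-C$. Both properties follow from
Nagai's conditions, as listed in \cite[Section 1]{gk}.
\item[(c)] $|\eta(y)|\ge c|y|^\alpha$ for large $|y|$, where
$0<\alpha\le1$. Here $F[-\br y^\alpha]\ge U-C\br y^\alpha$.
\end{itemize}
If $a$ and $\mu$ are bounded, the growth requirement on $v$ can be
dropped. Indeed $F$ is concave and $F[-\br y^{1/2}]-U\to0$, so $v$ may be
replaced by $bv+(1-b)\br y^{1/2}$ with $b<1$ close to $1$. In this case
$\liminf_{|y|\to\infty}U>\rho$ already implies (A3).
\end{remark}

\begin{remark}\label{rem:gk}
The Lyapunov condition of \cite{gk} requires, among other things, a
function $v\ge0$ with
$\frac12\tr(A\nabla^2v)+(\mu+\Lambda\omega)\cdot\nabla v\to-\infty$ for
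every constant $\omega$. This cannot hold when $\mu$ is bounded. Taking
$\omega=\pm Ke_i$ with $K$ large would give
$\frac12\tr(A\nabla^2v)+|\nabla v|\to-\infty$. The diffusion with matrix
$A$ and drift $y/\br y$ would then be recurrent, whereas it is transient.
We therefore use no result of \cite{gk}.
\end{remark}

Consider the ergodic HJB equation
\begin{equation}\label{eq:erg}
F[w]=\rho'\quad\text{in }\R^n .
\end{equation}
Every solution $(\rho',w)$ satisfies $|\nabla w|\le C\br y$, by Lemma
\ref{lem:pde}(ii). Hence the diffusion with generator
\[
\mathcal L_w=\tfrac12\tr(A\nabla^2)+(B-\gamma N\nabla w)\cdot\nabla
\]
does not explode. From
$F[w-g]=\rho'-\mathcal L_wg-\frac\gamma2\nabla g^\top N\nabla g$ and
(\ref{eq:bounds}) we get
\begin{equation}\label{eq:lyap}
\mathcal L_we^{qg}\le q\,(\rho'-F[w-g])\,e^{qg}.
\end{equation}

Let $V^w$ be the wealth of the stationary strategy $H[w]$. By
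(\ref{eq:ito}),
\begin{equation}\label{eq:density}
\frac{dP^w}{dP}\Big|_{\mathcal F_t}=(V^w_t)^{-\gamma}e^{\gamma(\rho't+w(x)-w(X_t))}
\end{equation}
is the stochastic exponential of
$-\gamma\int(\pi^w+\Lambda^\top\nabla w)\cdot dW$. This Girsanov change
turns the generator of $X$ into $\mathcal L_w$. There is no explosion, so
(\ref{eq:density}) defines a probability on each $\mathcal F_t$. Let $W^w$
be the corresponding Brownian motion. We have
$\gamma\Pi(\pi^w+\Lambda^\top\nabla w)=\eta-\pi^w$. Thus, for any
strategy, the ratio $M=V/V^w$ satisfies
\begin{equation}\label{eq:M}
dM/M=(\pi-\pi^w)\cdot\big(dW+(\eta-\pi^w)dt\big)=(\pi-\pi^w)\cdot dW^w .
\end{equation}
In particular $M$ is a positive $P^w$-supermartingale with $M_0=1$.

\begin{lemma}\label{lem:sub}
Assume (A1)--(A2). Let $v\ge0$ be $C^2$, with $F[-v]\ge\rho+\eps$ outside
a compact set for some $\eps>0$. Then every solution of (\ref{eq:erg})
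satisfies $\rho'\le\rho$ and
\[
e^{q(\rho's+w(y)-u(s,y))}\le C+e^{q(w(y)+v(y)-\eps s)},\qquad s\ge0,\ y\in\R^n .
\]
\end{lemma}

\noindent{\bf Proof:} Given $\varphi_1,\varphi_2$, define $\varphi$ by
$e^{-q\varphi}=e^{-q\varphi_1}+e^{-q\varphi_2}$. Put
$p_i=e^{q(\varphi-\varphi_i)}$ and $\zeta=\nabla\varphi_1-\nabla\varphi_2$.
Differentiation and (\ref{eq:bounds}) give
\[
F[\varphi]-p_1F[\varphi_1]-p_2F[\varphi_2]
=\tfrac12p_1p_2\,\zeta^\top(\gamma N-qA)\zeta\ge0 .
\]
Let $\lambda=\rho+\eps$ and $\kappa(s)=1+qK\int_0^se^{q(\rho'-\lambda)t}dt$.
Take $\varphi_1=\lambda s-v$ and
$\varphi_2=\rho's+w-q^{-1}\ln\kappa(s)$. Then
\[
e^{-q\varphi}(F[\varphi]-\partial_s\varphi)
\ge e^{-q\lambda s}\big(e^{qv}(F[-v]-\lambda)+Ke^{-qw}\big)\ge0
\]
if $K$ is large. Also $\varphi(0,\cdot)\le-v\le0$. By Theorem
\ref{thm:fin}(iii),
\[
e^{-qu(s,y)}\le e^{q(v(y)-\lambda s)}+\kappa(s)e^{-q(\rho's+w(y))}.
\]
It follows that $\rho\ge\min(\lambda,\rho')$, so $\rho'\le\rho$. Then
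$\kappa$ is bounded, and the estimate follows. \qed

\medskip
Results of the following type are known for more regular coefficients
\cite{ks,is,rx,gr}. We give a proof under our assumptions.

\begin{theorem}\label{thm:erg}
Assume (A1)--(A3). Equation (\ref{eq:erg}) has exactly one solution
$(\rho',\hat u)$ such that $\hat u(0)=0$ and $\Psi=\hat u+v$ is bounded
below. It satisfies $\rho'=\rho$, $\Psi(y)\ge c|y|^\alpha-C$ and
\[
\sup_{T\ge0}|u(T,x)-\rho T|<\infty .
\]
Moreover $G=e^{q\Psi}$ satisfies $\mathcal L_{\hat u}G\le C-cG$.
\end{theorem}

\noindent{\bf Proof:} Since $U\ge0$, we have $F[-bv]\ge bF[-v]$ for
$0<b<1$. Fix such a $b$, a number $\eps>0$ and a closed ball $O$ so that
$F[-v]$ and $F[-bv]$ are at least $\rho+\eps$ outside $O$. Take
$\varphi_k$ and their limit $(\rho',\hat u)$ from Lemma
\ref{lem:pde}(iii), with $\lambda=\rho+\eps$. Lemma \ref{lem:sub} gives
$\rho'\le\rho$.

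Let $c_k=\min_O(\varphi_k+bv)$. Along the subsequence,
$c_k/k\to\rho'<\lambda$. So for large $k$ the function $c_k-bv$ is a
subsolution of $F[\varphi]=\varphi/k$ outside $O$, and it lies below
$\varphi_k$ on $O$ and on $\partial\BB(0,k)$. The maximum principle gives
$\varphi_k+bv\ge c_k$. In the limit $\hat u+bv$ is bounded below, whence
$\Psi\ge(1-b)v-C$. Taking $g=\Psi$ in (\ref{eq:lyap}) gives the inequality
for $G$.

Consequently $\sup_tE^{\hat u}G(X_t)<\infty$, and the laws of $X_t$ under
$P^{\hat u}$ are tight. By (\ref{eq:density}), H\"older's inequality and
$E^{\hat u}M_T\le1$, every strategy satisfies
\[
e^{\gamma(\rho'T+\hat u(x))}E[V_T^{-\gamma}]
=E^{\hat u}\big[M_T^{-\gamma}e^{\gamma\hat u(X_T)}\big]
\ge\big(E^{\hat u}e^{q\hat u(X_T)}\big)^{1+\gamma}\ge c .
\]
Thus $u(T,x)\le\rho'T+C$, and so $\rho'=\rho$. The bound
$u(T,x)\ge\rho T-C$ is contained in Lemma \ref{lem:sub}.

Finally, let $(\rho'',w)$ be a solution with $w+v$ bounded below. Then
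$\rho''\le\rho$. Inequality (\ref{eq:lyap}) with $g=w+v$ shows that the
$\mathcal L_w$-diffusion reaches $O$ in finite mean time, so it is
recurrent. With $g=w-\hat u$, it shows that the positive function
$e^{q(w-\hat u)}$ is superharmonic for this diffusion. Hence $w-\hat u$ is
constant. \qed

\medskip
We keep $\eps$ as in this proof. From now on $\hat P,\hat E,\hat V$ and
$M=V/\hat V$ refer to $w=\hat u$, and $\hat h$ is the stationary strategy
$H[\hat u]$. A subscript on $\hat P$ or $\hat E$ indicates a starting
point other than $x$.

The $\mathcal L_{\hat u}$-diffusion has transition densities that are
locally bounded away from zero, and $G$ has compact sublevel sets. In
this situation Harris' theorem \cite{dmt} turns the inequality
$\mathcal L_{\hat u}G\le C-cG$ into the following statement. There is a
unique invariant probability $\nu$, it is equivalent to Lebesgue measure,
$\int G\,d\nu<\infty$, and
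\begin{equation}\label{eq:harris}
\|\hat P_y(X_t\in\cdot)-\nu\|_{TV}\le CG(y)e^{-ct}.
\end{equation}
We also have
\begin{equation}\label{eq:dom}
\hat P(X_t\in\cdot)\le C\nu\qquad\text{for all }t\ge1 .
\end{equation}
Indeed, for smooth compactly supported $f\ge0$, the parabolic Harnack
inequality gives $\hat Ef(X_t)\le C\hat E_yf(X_{t+1})$ for
$y\in\BB(x,1)$, and we integrate this against $\nu(dy)$.

The main result is expressed through the functions
\[
\Delta(s,y)=\rho s+\hat u(y)-u(s,y),\qquad D(y)=\sup_{s\ge0}\Delta(s,y).
\]
Here $\Delta(s,y)$ is the amount by which the ergodic solution overvalues
the state $y$ when the remaining time is $s$. By Lemma \ref{lem:sub},
\begin{equation}\label{eq:D1}
e^{q\hat u}\le e^{qD}\le C+G,\qquad
\Delta(s,y)\le C_1\ \text{ whenever }\Psi(y)\le\eps s .
\end{equation}
By the gradient bounds on $u$ and $\hat u$, the function $D$ is
continuous and
\begin{equation}\label{eq:D2}
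|D(y')-D(y)|\le C_2\ \text{ whenever }|y'-y|\le1/\br y .
\end{equation}
Theorem \ref{thm:fin}(i) and (\ref{eq:density}) give, for every strategy,
\begin{equation}\label{eq:key}
\hat E\big[M_t^{-\gamma}e^{\gamma\Delta(s,X_t)}\big]
\le e^{\gamma(R_h(t+s)+\Delta(t+s,x))},\quad\text{with equality if }s=0 .
\end{equation}
Note that $\Delta(\cdot,x)$ is bounded, by Theorem \ref{thm:erg}.

For $T\ge2$ define
\[
z(T)=\inf\{z:\nu(D>z)\le1/T\},\qquad
\Gamma(T)=\frac1\gamma\ln\int e^{\gamma\min(D,z(T))}\,d\nu .
\]
Both functions are nondecreasing. Since
$\nu(D>z(T))\le1/T\le\nu(D\ge z(T))$,
\begin{equation}\label{eq:zG}
e^{\gamma z(T)}\le Te^{\gamma\Gamma(T)} .
\end{equation}
Finally put
\begin{equation}\label{eq:beta}
\beta=\sup\Big\{b>0:\int e^{bD}d\nu<\infty\Big\},\qquad
c_\theta=\Big(\frac1\beta-\frac1\gamma\Big)^+ .
\end{equation}
By (\ref{eq:D1}) we have $q\le\beta\le\infty$, so $0\le c_\theta\le1$. If
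$\liminf_{|y|\to\infty}U>\rho$, then Lemma \ref{lem:sub} with $v=0$ gives
$e^{qD}\le C+e^{q\hat u}$. In that case $D$ may be replaced by $\hat u$ in
(\ref{eq:beta}).

\begin{lemma}\label{lem:mix}
Assume (A1)--(A3). There is $K\ge1$ such that the following hold for all
large $L$, with $\ell=\lceil K\ln L\rceil$ and $\delta=L^{-2\gamma-2}$.
\begin{itemize}
\item[(i)] The event
$\Omega_L=\{\Psi(X_t)\le\eps\ell\text{ for all }t\le2L\}$ satisfies
$\hat P(\Omega_L)\ge1-\delta$.
\item[(ii)] Let $t\ge\ell$ and $j\le2L$. Under $\hat P$, the joint law of
the paths of $X$ on the intervals $[t+i\ell,t+i\ell+1]$, $0\le i<j$, is
within total variation distance $\delta$ of the law of $j$ independent
paths, each started from $\nu$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} The process $G(X_t)+C(2L-t)$ is a positive
supermartingale on $[0,2L]$. Hence
$\hat P(\Omega_L^c)\le CLe^{-q\eps\ell}$. For (ii), replace the paths by
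independent ones, one at a time, starting from the last. By the Markov
property and (\ref{eq:harris}), each replacement costs at most
$Ce^{-c(\ell-1)}\sup_s\hat EG(X_s)$. The total is at most $CLe^{-c\ell}$.
Now take $K$ large. \qed

\begin{lemma}\label{lem:window}
Assume (A1)--(A3). For every large integer $L$ there is a strategy $h$ of
linear growth, with a growth constant independent of $L$, such that
\[
\sup_{T\le2L}R_h(T)\le\Gamma(L)+C\ln\ln L .
\]
\end{lemma}

\noindent{\bf Proof:} Fix $C_3>C_2$ with $z(2)+C_3>\max(C_1,D(x))$, and
put $z=z(L)+C_3$. For each integer $0\le k<2L$ define the \emph{alarm}
\[
\tau_k=\inf\{t\in[0,k+1]:\Delta((k-t)^+,X_t)\ge z\},\qquad\inf\emptyset=\infty .
\]
Since $z>D(x)$ and $\Delta$ is continuous,
\begin{equation}\label{eq:hit}
\Delta((k-\tau_k)^+,X_{\tau_k})=z\quad\text{on }\{\tau_k<\infty\}.
\end{equation}
Let $Z$ be the number of finite alarms.

\smallskip
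\emph{Step 1: alarms are rare.} We claim that
\begin{equation}\label{eq:rare}
\hat E[Z^{2\gamma};\tau_k<\infty]\le\ell^C/L,\qquad \ell+1\le k<2L .
\end{equation}
Let $\mathcal K=\{D\ge z,\ \Psi\le\eps\ell\}$. Let $p$ be the probability
that the $\mathcal L_{\hat u}$-diffusion started from $\nu$ visits
$\mathcal K$ during $[0,1]$.

By the growth of $\Psi$, we can choose $d=c\ell^{-1/\alpha}\le1$ with
$d\le1/\br y$ on $\mathcal K$. Take $y\in\mathcal K$. By (\ref{eq:D2}),
$D>z(L)$ on $\BB(y,d)$. On this ball
$\mathcal L_{\hat u}|\cdot-y|^2\le C$, so its exit time $\tau$ satisfies
$d^2\hat P_y(\tau\le1)\le C\hat E_y[\tau\wedge1]$. Also
$\hat P_y(\tau>1)\le\hat E_y[\tau\wedge1]$. Hence
$\hat E_y[\tau\wedge1]\ge cd^2$. Now consider the mean time that the
stationary process spends in $\{D>z(L)\}$ during $[0,2]$. It is at most
$2/L$, and by the strong Markov property it is at least $cd^2p$. Thus
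\[
p\le C\ell^{2/\alpha}/L .
\]

Let $\mathcal E_j$ be the event that $X$ visits $\mathcal K$ during
$[j,j+1]$. On $\Omega_L\cap\{\tau_k<\infty\}$, (\ref{eq:hit}) and
(\ref{eq:D1}) imply $k-\tau_k<\ell$ and $X_{\tau_k}\in\mathcal K$. So
$\mathcal E_j$ occurs for some integer $j\in[k-\ell,k]$. By
(\ref{eq:dom}), for $k\ge\ell+1$,
\[
\hat P(\tau_k<\infty)\le\delta+C(\ell+1)p\le\ell^C/L .
\]
The same observation gives $Z\le(\ell+1)\sum_{0\le j<2L}1_{\mathcal E_j}$
on $\Omega_L$.

Bound the terms with $j<\ell$ by $1$, and split the other indices into
$\ell$ residue classes modulo $\ell$. By Lemma \ref{lem:mix}(ii), the law
of the sum over one class is within $\delta$ of a binomial law with mean
at most $2Lp$. By the exponential Chebyshev inequality, such a binomial
variable exceeds $4Lp+\ln(1/\delta)$ with probability at most $\delta$.
Therefore $\hat P(Z>\ell^{C_4})\le(2\ell+1)\delta$ for some $C_4$. As
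$Z\le2L$,
\[
\hat E[Z^{2\gamma};\tau_k<\infty]
\le\ell^{2\gamma C_4}\hat P(\tau_k<\infty)+(2L)^{2\gamma}(2\ell+1)\delta,
\]
which proves (\ref{eq:rare}).

\smallskip
\emph{Step 2: the strategy.} Invest one quarter of the capital in the
strategy $\bar h$ of Theorem \ref{thm:crude} and one quarter in $\hat h$.
Divide the rest into reserve funds of sizes $1/(2i(i+1))$, $i\ge1$, all of
which follow $\hat h$ at first. Order the finite alarms by time, breaking
ties by $k$, and let $i_k\le Z$ be the rank of $\tau_k$. This rank is
known at time $\tau_k$. At that time, reserve fund number $i_k$ switches
permanently to the horizon $k$ optimizer $h^k$. Let $h$ be the pooled
strategy. It has linear growth with a constant independent of $L$.

\smallskip
\emph{Step 3: the regret.} For $T\le\ell+1$, the fund following $\bar h$
gives $R_h(T)\le C\ln\ell$. This suffices, since $\Gamma(L)\ge\Gamma(2)$.

Let $T\in[k,k+1]$ with $\ell+1\le k<2L$. On $\{\tau_k>T\}$ we have
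$\hat u(X_T)=\Delta(0,X_T)\le\min(D(X_T),z)$ and $V_T\ge\hat V_T/4$. By
(\ref{eq:density}) and (\ref{eq:dom}),
\[
e^{\gamma\rho T}E[V_T^{-\gamma};\tau_k>T]
\le C\hat Ee^{\gamma\min(D(X_T),z)}\le Ce^{\gamma\Gamma(L)} .
\]
On $\{\tau_k\le T\}$ we have
$V_T\ge(4i_k^2)^{-1}\hat V_{\tau_k}V^k_T/V^k_{\tau_k}$. Apply Theorem
\ref{thm:fin}(ii), then (\ref{eq:density}) at the time $\tau_k\wedge T$,
and then (\ref{eq:hit}):
\begin{align*}
E[V_T^{-\gamma};\tau_k\le T]
&\le CE\big[i_k^{2\gamma}\hat V_{\tau_k}^{-\gamma}
e^{-\gamma u((k-\tau_k)^+,X_{\tau_k})};\tau_k\le T\big]\\
&=C\hat E\big[i_k^{2\gamma}e^{\gamma(z-\hat u(x)-\rho\max(k,\tau_k))};\tau_k\le T\big]\\
&\le Ce^{-\gamma\rho T}e^{\gamma z(L)}\hat E[Z^{2\gamma};\tau_k<\infty].
\end{align*}
Add the two bounds and use (\ref{eq:rare}) and (\ref{eq:zG}). This gives
$e^{\gamma\rho T}E[V_T^{-\gamma}]\le\ell^Ce^{\gamma\Gamma(L)}$. Since
$u(T,x)\le\rho T+C$, the lemma follows. \qed

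\medskip
We come to the main theorem.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There are constants $C,T_0$ and a Markov strategy
$h^*$ of linear growth with the following properties.
\begin{itemize}
\item[(i)] For all $T\ge T_0$,
\[
\sup_{t\le T}R_{h^*}(t)\le\Gamma(T)+C\ln\ln T .
\]
\item[(ii)] For every strategy $h$ and all $T\ge T_0$,
\[
\sup_{\ln T\le t\le T}R_h(t)\ge\Gamma(T)-C\ln\ln T .
\]
\item[(iii)] The strategy $h^*$ is optimal, $J^T(x,h^*)/T\to\rho$, and
every strategy $h$ satisfies
\[
\liminf_{T\to\infty}\frac{J^T(x,h)-\rho T}{\ln T}
\le\liminf_{T\to\infty}\frac{J^T(x,h^*)-\rho T}{\ln T}
=-\Big(\frac1\beta-\frac2\theta\Big)^+ .
\]
\end{itemize}
\end{theorem}

\noindent{\bf Proof:} (i) Keep half of the capital in the savings account.
With the other half, pool the strategies of Lemma \ref{lem:window} for
$L=2^j$, $j\ge j_0$, with weights proportional to $j^{-2}$. If
$2^j\le T\le2^{j+1}$, then by (\ref{eq:pool}) the regret on $[0,T]$ is at
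most
\[
\Gamma(2^j)+C\ln j\le\Gamma(T)+C\ln\ln T .
\]
Lemma \ref{lem:markov} gives $h^*$.

\smallskip
(ii) Take $L=T$, and let $\ell,\delta$ be as in Lemma \ref{lem:mix}. Since
$u$ is nondecreasing in $s$, we have
$\Delta(s,y)\le\Delta(\lfloor s\rfloor,y)+\rho$. With (\ref{eq:D1}) this
gives
\[
e^{\gamma D(y)}\le e^{\gamma C_1}+e^{\gamma\rho}\sum_{s=0}^{\ell}e^{\gamma\Delta(s,y)}
\quad\text{if }\Psi(y)\le\eps\ell .
\]
Put $f=e^{\gamma\min(D,z(L))}$ and
$\mathcal I=\int f\,d\nu=e^{\gamma\Gamma(L)}$. Then
$f\le L\mathcal I$ by (\ref{eq:zG}). By (\ref{eq:key}) and $R_h\ge0$, for
$t\le L$ and $\lambda\ge1$,
\begin{equation}\label{eq:low}
\hat E[f(X_t);\Omega_L,\ M_t\le\lambda]
\le C\ell\lambda^\gamma\exp\Big(\gamma\sup_{t\le t'\le t+\ell}R_h(t')\Big),
\end{equation}
where $C$ does not depend on $h$.

Let $j=\lfloor L/\ell\rfloor-1$ and $Y=j^{-1}\sum_{i=1}^jf(X_{i\ell})$. If
the $X_{i\ell}$ were independent with law $\nu$, then $Y$ would have mean
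$\mathcal I$ and second moment at most
$\mathcal I^2+L\mathcal I^2/j\le3\ell\mathcal I^2$. The Paley--Zygmund
inequality and Lemma \ref{lem:mix}(ii) therefore give
\[
\hat P(Y\ge\mathcal I/2)\ge\frac1{12\ell}-\delta .
\]
Since $M$ is a positive supermartingale,
$\hat P(\sup_{t\le L}M_t>48\ell)\le1/(48\ell)$. Hence for large $L$ the
event
\[
\mathcal E=\Omega_L\cap\{Y\ge\mathcal I/2\}\cap\Big\{\sup_{t\le L}M_t\le48\ell\Big\}
\]
has $\hat P$-probability at least $1/(24\ell)$. Average (\ref{eq:low})
over $t=\ell,2\ell,\dots,j\ell$, with $\lambda=48\ell$:
\[
\frac{\mathcal I}{48\ell}\le\hat E[Y;\mathcal E]
\le C\ell^{1+\gamma}\exp\Big(\gamma\sup_{\ell\le t\le L}R_h(t)\Big).
\]
Taking logarithms proves (ii).

\smallskip
(iii) We have $J^T(x,h)=\rho T-R_h(T)+O(1)$. In view of (i) and (ii), it
suffices to prove
\begin{equation}\label{eq:exp}
\limsup_{T\to\infty}\Gamma(T)/\ln T=c_\theta .
\end{equation}
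Let $0<b<\beta$ with $b\le\gamma$. Chebyshev's inequality gives
$z(T)\le b^{-1}\ln T+C$. Moreover
$e^{\gamma\Gamma(T)}\le e^{(\gamma-b)z(T)}\int e^{bD}d\nu$. So the upper
limit is at most $1/b-1/\gamma$, and hence at most $c_\theta$.

Now let $b>\beta$. If $z(T)\le b^{-1}\ln T$ held for all large $T$, then
$\nu(D>s)\le e^{-bs}$ for large $s$, which would force $\beta\ge b$. So
$z(T)>b^{-1}\ln T$ along a sequence $T\to\infty$. By (\ref{eq:zG}), the
upper limit is at least $1/b-1/\gamma$. It is also nonnegative, because
$\Gamma$ is nondecreasing. This proves (\ref{eq:exp}). \qed

\begin{theorem}\label{thm:stat}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] Some strategy has $\limsup_{T\to\infty}R_h(T)<\infty$ if and
only if $\int e^{\gamma\hat u}d\nu<\infty$. In that case $\hat h$ is such
a strategy.
\item[(ii)] If $c_\theta>0$, then every stationary strategy has
$J(x,h)<\rho$.
\end{itemize}
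\end{theorem}

\noindent{\bf Proof:} (i) Sufficiency, observed in \cite{gr}, follows from
(\ref{eq:dom}) and (\ref{eq:key}) with $s=0$ and $M=1$. Conversely,
suppose $\limsup R_h<\infty$. By (\ref{eq:key}),
$\hat E[M_t^{-\gamma}e^{\gamma\hat u(X_t)}]\le C$ for large $t$. Put
$g=\min(e^{\gamma\hat u},k)$. By the ergodic theorem,
\[
\hat E\Big|\frac1T\int_T^{2T}g(X_t)\,dt-\int g\,d\nu\Big|\longrightarrow0 .
\]
The event $\{\sup_{t\le2T}M_t\le2\}$ has $\hat P$-probability at least
$1/2$. Integrating the time average over this event gives
$\frac12\int g\,d\nu\le2^\gamma C$. Let $k\to\infty$.

(ii) Suppose that $\hat h$ is optimal, so that $R_{\hat h}(T)=o(T)$. Use
(\ref{eq:low}) with $t=\ell$ and $\lambda=1$, together with Lemma
\ref{lem:mix}. We get
$\mathcal I\le C\ell e^{o(\ell)}+2\delta L\mathcal I$. Hence
$\Gamma(L)=o(\ln L)$, and $c_\theta=0$ by (\ref{eq:exp}), a contradiction.

A feedback equal to $H[\hat u]$ almost everywhere has wealth $\hat V$.
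For any other stationary strategy, put
$Q_T=\int_0^T|\pi_t-\pi^{\hat u}(X_t)|^2dt$. By the ergodic theorem,
$\hat P(Q_T\ge\kappa T)\to1$ for some $\kappa>0$. By (\ref{eq:M}),
$\hat E[M_T^{1/2}e^{Q_T/8}]\le1$, so
$\hat P(M_T\le e^{-\kappa T/8})\to1$. Tightness of $X_T$ and
(\ref{eq:key}) give $R_h(T)\ge\kappa T/8-C$ for large $T$. \qed

\begin{remark}[Bounded coefficients]\label{rem:ex1}
Take $n=1$, $m=2$, $\sigma=(I_2\ \,0)$ and $\Lambda=(1,0,0)$. For $b>q$
let
\[
\mu(y)=\Big(q-\frac b2\Big)\tanh y,\qquad
r(y)=1+\frac{1+b-q}2\tanh^2y,\qquad a=r\bar1 .
\]
There is no risk premium, and the first security serves only to hedge the
interest rate. Here $F[w]=\frac12w''+\mu w'-\frac q2(w')^2+r$, and
$w=\ln\cosh y$ solves $F[w]=3/2$. Theorem \ref{thm:fin}(iii) gives
$\rho\le3/2<\lim_{|y|\to\infty}U$, so (A3) holds by Remark \ref{rem:suff}.
By Theorem \ref{thm:erg}, $\hat u=\ln\cosh y$ and $\rho=3/2$.

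The drift of $\mathcal L_{\hat u}$ is $-\frac b2\tanh y$, so $\nu$ has
density proportional to $(\cosh y)^{-b}$. Therefore $\beta=b$. As
$1/q-1/\gamma=1$, the constant $c_\theta$ takes every value in $[0,1)$,
for each $\theta>0$. In particular the coefficient $1$ of $\ln(T+3)$ in
Theorem \ref{thm:crude} cannot be replaced by a smaller constant valid for
all markets.
\end{remark}

\begin{remark}[The linear Gaussian model]\label{rem:ex2}
Let $r,\sigma,\Lambda$ be constant, and let $\mu,a$ be affine with the
linear part of $a$ injective. Then $U\to\infty$, and (A3) holds by Remark
\ref{rem:suff}(c). Let $B_1$ be the linear part of $B$, and let
$U_2=\nabla^2U>0$. The Riccati equation
\[
B_1^\top Q+QB_1-\gamma QNQ+U_2=0
\]
has a positive definite solution $Q$ with $\hat B=B_1-\gamma NQ$ stable.
Since $\hat B$ is invertible, (\ref{eq:erg}) has a quadratic solution with
Hessian $Q$. By Theorem \ref{thm:erg} it equals $\hat u$ up to a constant.
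The measure $\nu$ is Gaussian, and its covariance $\Sigma$ solves
$\hat B\Sigma+\Sigma\hat B^\top+A=0$. Hence
\[
c_\theta=\Big(\lambda_{\max}(Q\Sigma)-\frac2\theta\Big)^+ .
\]
With one factor and $d=(B_1^2+\gamma NU_2)^{1/2}$, this reads
\[
c_\theta=\frac2\theta\Big(\frac{A(d+B_1)}{2Nd}-1\Big)^+ .
\]
It is positive, for instance, when $B_1=0$, $\Lambda\Pi=\Lambda$ and
$\theta>2$.
\end{remark}

\section{Conclusion}

Under (A1)--(A3), the least regret that can be guaranteed at all horizons
up to $T$ is $\Gamma(T)+O(\ln\ln T)$. One Markov strategy achieves it for
all large $T$. This strategy attains both the optimal growth rate and the
best logarithmic correction (\ref{eq:intro}), including in markets where
no stationary strategy is optimal. We do not know whether the error
$O(\ln\ln T)$ can be reduced. Without (A3) we have only the upper bound of
Theorem \ref{thm:crude}.

\section{Appendix}

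We use the following standard local results. In them $A$ is Lipschitz and
uniformly elliptic, and the other coefficients are bounded and measurable.
The constants depend only on these bounds and on the displayed parameters,
so measurable coefficients are reached by mollification.

\begin{itemize}
\item[(P1)] On a ball, the equation $\partial_s\varphi=F[\varphi]$ with
zero initial and lateral data is solvable in $W^{1,2}_p$ on bounded time
intervals. The equation $F[\varphi]=\varphi/k$ with constant boundary data
is solvable in $W^{2,p}$. Both statements hold for all $p<\infty$. See
\cite[Chs.~IV--V]{lsu} and \cite[Chs.~3--4]{lu}. Comparison holds, because
the difference of a subsolution and a supersolution satisfies a linear
inequality with bounded coefficients.
\item[(P2)] Suppose that
$|\partial_s\varphi-\frac12\tr(A\nabla^2\varphi)|\le K(1+|\nabla\varphi|^2)$
in a cylinder, and that the oscillation of $\varphi$ there is at most $K$.
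Then $\|\nabla\varphi\|_\infty$, $\|\nabla^2\varphi\|_p$ and
$\|\partial_s\varphi\|_p$ are bounded on every subcylinder at positive
distance from the parabolic boundary \cite[Chs.~IV--V]{lsu}.
\item[(P3)] Consider a linear parabolic equation on $(0,4)\times\BB(0,2)$,
and let $\mathcal Q=(\frac12,2)\times\BB(0,\frac32)$. Nonnegative
subsolutions satisfy
$\sup_{\BB(0,1)}\psi(1,\cdot)\le C_p\|\psi\|_{L^p(\mathcal Q)}$ for every
$p>0$. Nonnegative supersolutions satisfy
$\|\psi\|_{L^{p_0}(\mathcal Q)}\le C\inf_{\BB(0,1)}\psi(3,\cdot)$ for some
$p_0>0$. See \cite[Ch.~VII]{lieb}.
\end{itemize}

\medskip
\noindent{\bf Proof of Lemma \ref{lem:pde}.} By (\ref{eq:bounds}) and
(A2), there are $K_1,K_2>0$ with $F[K_1|y|^2]\le K_2$ on $\R^n$.

(i) Let $u_k$ solve (\ref{eq:hjb}) in $\BB(0,k)$ with zero lateral data.
Since $F[0]\ge0$, comparison gives $0\le u_k\le K_1|y|^2+K_2s$. Extend
$u_k$ by zero to $s<0$ and apply (P2). A subsequence converges weakly in
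$W^{1,2}_{p,\mathrm{loc}}$, and locally uniformly together with its
gradient. The limit is the required solution.

(ii) Put $d=1/\br y$ and
$\tilde\varphi(t,\xi)=\varphi(s+d^2(t-3),y+d\xi)$ on
$(0,4)\times\BB(0,2)$. Then
\[
\partial_t\tilde\varphi=\tfrac12\tr(A\nabla^2\tilde\varphi)+\tilde B\cdot\nabla\tilde\varphi
-\tfrac\gamma2\nabla\tilde\varphi^\top N\nabla\tilde\varphi+\tilde U,
\]
where $\tilde B$ and $\tilde U$ are bounded independently of $s,y$, by
(\ref{eq:bounds}). For $\psi_b=e^{-b\tilde\varphi}$ we find
\[
\partial_t\psi_b-\tfrac12\tr(A\nabla^2\psi_b)-\tilde B\cdot\nabla\psi_b+b\tilde U\psi_b
=\tfrac b2\psi_b\,\nabla\tilde\varphi^\top(\gamma N-bA)\nabla\tilde\varphi .
\]
So $\psi_\gamma$ is a subsolution and $\psi_q$ is a supersolution of a
linear equation with bounded coefficients. Apply (P3) to both, with
$\gamma p=qp_0$. This gives
\[
\sup_{\BB(0,1)}\tilde\varphi(3,\cdot)\le\inf_{\BB(0,1)}\tilde\varphi(1,\cdot)+C .
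\]
By monotonicity in time, the oscillation of $\tilde\varphi$ on
$[1,3]\times\BB(0,1)$ is at most $C$. Now (P2) gives
$|\nabla\tilde\varphi(3,0)|\le C$, which is the first bound. The second
follows by iterating $\varphi(s,y)\le\varphi(s-2d^2,y)+C$.

(iii) We may assume $K_2\ge\lambda$. By (P1), $\varphi_k$ exists and
$0\le\varphi_k\le K_1|y|^2+kK_2$. Part (ii), applied to this time
independent function, gives $|\nabla\varphi_k(y)|\le C\br y$ for
$|y|<k-2$. By (P2), $\varphi_k-\varphi_k(0)$ is bounded in
$W^{2,p}_{\mathrm{loc}}$. Since $\varphi_k(0)/k\in[0,K_2]$, we can pass to
the limit along a subsequence. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:markov}.} Define a measure $\xi$ and
a Borel function $H$ on $[0,\infty)\times\R^n$ by requiring
\[
\int g\,d\xi=E\int_0^\infty V_t^{-\gamma}g(t,X_t)\,dt,\qquad
\int gH\,d\xi=E\int_0^\infty V_t^{-\gamma}g(t,X_t)h_t\,dt
\]
for bounded Borel $g$ with compact support. The measure $\xi$ is
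absolutely continuous, and $H$ can be chosen with $|H(t,y)|\le C\br y$
everywhere. Let $V'$ be the wealth of $h'_t=H(t,X_t)$.

The drift of $V_t^{-\gamma}g(t,X_t)$ is
$V_t^{-\gamma}(\partial_t+\mathcal A^{h_t})g$, where
\begin{align*}
\mathcal A^hg&=\tfrac12\tr(A\nabla^2g)+(\mu-\gamma\Lambda\sigma^\top h)\cdot\nabla g+\mathsf c(y,h)g,\\
\mathsf c(y,h)&=\tfrac12\gamma(1+\gamma)|\sigma^\top h|^2-\gamma\big(r+h^\top(a-r\bar1)\big).
\end{align*}
For $g\ge0$ this expression is convex in $h$. Fix $T$, and let $g\ge0$ lie
in $W^{1,2}_p$ for all $p$ and have compact support in $y$. Since
$V^{-\gamma}$ is bounded, the stochastic integral in It\^o's formula is a
martingale. Jensen's inequality then gives
\begin{equation}\label{eq:jensen}
E[V_T^{-\gamma}g(T,X_T)]\ge g(0,x)+\int_{[0,T]\times\R^n}(\partial_t+\mathcal A^H)g\,d\xi .
\end{equation}

Let $k>|x|+1$. Take $f_k\in C_c^\infty(\BB(0,k))$ with $0\le f_k\le1$ and
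$f_k=1$ on $\BB(0,k-1)$. Let $\psi\ge0$ be the $W^{1,2}_p$ solution of the
linear equation $(\partial_t+\mathcal A^H)\psi=0$ in
$(0,T)\times\BB(0,k)$, with terminal value $f_k$ and zero lateral data
\cite[Ch.~IV, \S9]{lsu}. Choose a smooth convex function $\chi$ on
$[0,\infty)$ that vanishes near $0$ and equals $s-1$ for $s\ge2$. For
$\kappa>0$ put $g=\kappa\chi(\psi/\kappa)$, extended by zero outside the
ball. Then $g$ vanishes near the lateral boundary, $0\le g\le\psi$, and
\[
(\partial_t+\mathcal A^H)g\ge\mathsf c(y,H)\big(g-\psi\chi'(\psi/\kappa)\big)\ge-C_k\kappa .
\]
Use this $g$ in (\ref{eq:jensen}) and let $\kappa\to0$. We obtain
\[
E[V_T^{-\gamma}]\ge\psi(0,x)
=E\Big[(V'_T)^{-\gamma}f_k(X_T);\ \sup_{t\le T}|X_t|<k\Big],
\]
where the equality is It\^o's formula for $V'$. As $k\to\infty$, Fatou's
lemma gives $E[V_T^{-\gamma}]\ge E[(V'_T)^{-\gamma}]$. The function $H$
does not depend on $T$, so the lemma is proved. \qed

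\end{document}
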